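# NONADAPTIVE GROUP TESTS FOR MAPPED CLONES OF HETEROGENEOUS LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonadaptive, error-free group testing of $n$ clones, modeled as known intervals of a genome, when the positives are the clones containing a uniformly random point. At most $c$ clones cover any point, and their lengths, hence their priors, differ by a factor of at most $\rho$. Random incidence designs, which Bruno, Sun, and Torney optimized for heterogeneous priors, can need about $ec\ln n$ tests here when $1\ll c\ll n$. We construct, for arbitrary lengths, a design with at most $3c+3\lceil\log_2(n+1)\rceil$ tests which never leaves a negative unresolved. We then determine when the constant 3 can be replaced by 1. If the expected number of unresolved negatives must tend to zero, the worst library requires $(1+o(1))(c+\log_2 n)$ tests if and only if at least one of $c$, $\log n$, and $\log\rho$ is negligible beside $c+\log n$. When none of the three is negligible, every design for a suitable library needs a fixed proportion more.

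**Key words.** group testing, heterogeneous priors, clone map, interval graph, unresolved negatives, lower bounds

**AMS subject classifications.** 05D05, 05C62, 62K05, 92D20, 94B65

## 1. Introduction.

A group test reports whether a pool of objects holds at least one *positive*. The number of tests required depends on what is known about the positives beforehand, as the following game illustrates. *There are $n$ intervals drawn on a line, at most $c$ through any point. An opponent picks a point. You submit a list of questions, each asking whether the point lies in any of a chosen set of intervals. Every interval missing the point must appear in a question answered "no."* Disjoint intervals require about $\log_2 n$ questions, and $c$ strictly nested intervals require $c$. An arbitrary family splits into $c$ layers of disjoint intervals, so about $c\log_2 n$ questions suffice. Is the truth the sum of the two costs, or their product?

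The game is a model of clone library screening. Bruno, Sun, and Torney [4] optimized *random incidence designs*, in which all incidences are independent, for objects with unequal priors. Their criterion was the expected number of *unresolved negatives*, the negatives which occur in no negative test. With $j_l$ positives among the $n_l$ objects of part $l$, they found that about $e\sum_l j_l\ln n_l$ tests bring this expectation down to one. They extrapolated their results to clones of unequal lengths, but their model has no place for overlaps between clones. They noted that both lengths and overlaps belong in the prior, and they proposed the study of priors described by expectations and covariances.

We take up the case in which the overlaps are known exactly. Pooling for a clone map was considered by Balding and Torney [1]. When all clones have one length, the positives are consecutive in the map order. For at most $c$ consecutive positives, Colbourn [6] gave designs with $\log_2 n+O(c)$ tests, which Müller and Jimbo [12] refined. With unequal lengths there is, in general, no order making the positives consecutive. The results of Gonen, Langberg, and Sprintson [9] and of De Bonis [8] for arbitrary set systems do apply, but they give the product, $O(c\log n)$. Related problems include the encoding of trees by sets [11], which corresponds to clones that are nested or disjoint, and cover-free families on graphs [13]. We know of no earlier additive bound for arbitrary intervals.

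The answer to the game is the sum, to within a factor of about 3 (Theorem 1). Random incidence designs pay the product, however their probabilities are chosen (Proposition 1), so they can be improved by an unbounded factor. We also locate the limit of this improvement. For the worst library, the sum $c+\log_2 n$ is asymptotically exact when either term dominates the other, or when the logarithm of the ratio of the priors is negligible beside the sum (Theorems 2 and 3). In every remaining regime, heterogeneity forces a proportional excess (Theorem 4). The lower bounds apply to all designs and use the criterion of [4].

## 2. Specifics of the map, designs, and criterion.

We write $\lg$ for the logarithm to base two. A *library* is a finite family of closed intervals of positive length, the *clones*, inside a bounded interval, the *genome*. Repetitions are allowed. The *depth* of a family of intervals is the largest number of members through one point. An $(n,c,\rho)$-library has at most $n$ clones, depth at most $c$, and ratio of longest to shortest length at most $\rho$. Throughout, $n\ge2$, $1\le c\le n$, and $\rho\ge1$.

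A point $p$ is drawn uniformly from the genome, and the clones containing it are positive. The prior of a clone is thus proportional to its length. A design with $v$ tests assigns to each clone $I$ the set $X(I)\subseteq\{1,\dots,v\}$ of tests containing it. A negative $I$ is unresolved when

$$X(I)\subseteq\bigcup_{J\ni p}X(J).$$

Let $\tilde N$ be the number of unresolved negatives. Let $V_\epsilon(n,c,\rho)$ be the least $v$ such that every $(n,c,\rho)$-library has a design with $v$ tests and $\mathbb E(\tilde N)\le\epsilon$. The design may depend on the library. Stochastic designs cannot lower this number, because some realization performs at least as well as the average. Our results are expressed through

$$s=c+\lg n,\qquad \tau=\frac{\min\{c,\ \lg n,\ \lg 2\rho\}}{s}.\tag{1}$$

Note that $1/s\le\tau\le1/2$.

The designs we construct meet a stronger requirement than $\mathbb E(\tilde N)=0$.

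DEFINITION. *A test* clears *a clone $I$ at a point $p$ if it contains $I$ and no other clone through $p$. A design is* complete *if every clone is cleared at every point by some test.*

Pairwise intersecting intervals have a common point. A complete design therefore gives $\tilde N=0$ for every set of positives whose members overlap pairwise.

One configuration will be used repeatedly. Given a segment $[y,y+\ell]$, an integer $h$, and a width $w<\ell/(2h)$, the *staircase* consists of the $h$ equally long clones

$$I_k=[\,y+kw,\ y+\ell-(h+1-k)w\,],\qquad 1\le k\le h.$$

Its $k$th *left cell* is the open interval of length $w$ just before $I_k$, which is covered by $I_1,\dots,I_{k-1}$ and by no other clone of the staircase. Its $k$th *right cell*, just after $I_k$, is likewise covered by $I_{k+1},\dots,I_h$. Its *core*, $(y+hw,\,y+\ell-hw)$, is covered by all $h$ clones.

Let $\mathcal L_0$ be the $(n,c,1)$-library whose genome consists of $M=\lfloor n/c\rfloor$ unit segments, each carrying a staircase with $h=c$ and $w=1/(4c)$. It provides our baseline.

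PROPOSITION 1. *Let $n>2c$. Suppose each clone $I$ of $\mathcal L_0$ enters each of $v$ tests independently, with an arbitrary probability $r_I$. If $\mathbb E(\tilde N)\le1$, averaging over the design as well as the point, then $v\ge(ec-1)\ln\frac{n-2c}{4}$.*

*Proof.* Let $u_i$ be the sum of the $r_I$ over segment $i$. When $p$ is in the core of segment $j$, an event of probability $1/(2M)$, a test is negative with probability $Q_j\le e^{-u_j}$. A negative $I$ is then unresolved with probability $(1-r_IQ_j)^v$.

At least $M(M-1)/2$ ordered pairs $i\ne j$ have $u_i\le u_j$. For such a pair, the mean of $r_IQ_j$ over the clones of segment $i$ is at most $u_je^{-u_j}/c\le1/(ec)$. By convexity,

$$\mathbb E(\tilde N)\ge\frac{c(M-1)}4\Big(1-\frac1{ec}\Big)^v\ge\frac{n-2c}{4}\,e^{-v/(ec-1)}.\qquad\square$$

## 3. Complete designs and upper bounds for $V_0$.

In this section one test is made to serve different purposes in different parts of the genome. A *local test* is a pair $(P,R)$, in which $P$ is a set of clones and the *range* $R\subseteq\mathbb R$ contains every member of $P$. It clears $I$ at $p$ if $I\in P$, $p\in R$, and no other member of $P$ contains $p$. Two preliminary lemmas are needed.

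LEMMA 1. *Local tests with pairwise disjoint ranges can be merged into one test which clears everything they clear. Finitely many local tests whose ranges are closed intervals, forming a family of depth $D$, can be merged into $D$ tests.*

*Proof.* Take the union of the sets $P$. If $p$ lies in one range, the clones contributed by the other local tests miss $p$. For the second statement, color the ranges greedily in order of left endpoint. This classical procedure divides them into $D$ classes of pairwise disjoint intervals. $\square$

LEMMA 2. *Let $G$ be a family of clones with a common point, and let $K$ be their union. There are local tests, with closed intervals as ranges, which clear every member of $G$ at every point of $K$. A point lying in $k$ members of $G$ lies in at most $3k$ of the ranges.*

*Proof.* Put $G_1=G$. While $G_j$ is nonempty, let $K_j$ be its union. Remove a member reaching farthest left and a member reaching farthest right, possibly the same one, and call the remainder $G_{j+1}$. Introduce at most three local tests with range $K_j$: one for each removed clone by itself, and one for $G_{j+1}$.

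Because of the common point, the clones removed at step $j$ cover $K_j$. A point in $k$ members of $G$ therefore lies in at most $k$ of the $K_j$.

Suppose $I$ is removed at step $j$, and let $p\in K$. If $p\in K_j$, then $(\{I\},K_j)$ clears $I$ at $p$. Otherwise $p\in K_i\setminus K_{i+1}$ for some $i<j$, and $(G_{i+1},K_i)$ does so. $\square$

THEOREM 1. *Every library with at most $n$ clones and depth at most $c$ has a complete design with at most $3c+3\lceil\lg(n+1)\rceil$ tests.*

*Proof.* We organize the clones in an interval tree, a standard structure of computational geometry [7]. Put $\lambda=\lceil\lg(n+1)\rceil$. Choose points $x_1<\dots<x_{2^\lambda-1}$ so that every clone contains one of them, and put $x_0=-\infty$ and $x_{2^\lambda}=\infty$. For $0\le i\le\lambda$, the *windows* of level $i$ are the open intervals

$$\big(x_{a2^{\lambda-i}},\ x_{(a+1)2^{\lambda-i}}\big),\qquad 0\le a<2^i.$$

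A window of level $i<\lambda$ consists of two windows of level $i+1$, its *halves*, and the point between them, its *pivot*.

The *home* of a clone is the smallest window containing it. The home has level less than $\lambda$, and the clone contains its pivot. Let $G(W)$ be the set of clones with home $W$, and let $K(W)$ be their union.

Give each window $W$ of level less than $\lambda$ three *coarse* local tests with range $W$. They consist of the clones inside the left half, the clones inside the right half, and $G(W)$. Windows of one level are disjoint, so these merge into $3\lambda$ tests.

Let $I$ have home $W$. If $p\notin W$, the smallest window containing both $W$ and $p$ has a half which contains $I$ but not $p$, and the corresponding coarse test clears $I$. If $p\in W\setminus K(W)$, then $(G(W),W)$ clears $I$. For $p\in K(W)$, apply Lemma 2 to every $G(W)$. The resulting ranges have total depth at most $3c$, and they merge into $3c$ tests. $\square$

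Both factors of 3 can be removed when $\tau$ is small.

THEOREM 2. *There is an absolute constant $C$ such that every $(n,c,\rho)$-library has a complete design whose number of tests is at most*

$$\big(1+C\tau^{1/6}\lg(2/\tau)\big)\,s.$$

*Proof.* Lemma 3 reduces the coefficient of $\lg n$, at a cost which is small for families of small depth. Lemma 4 then replaces the library by such a family, at a cost of little more than $c$ tests.

LEMMA 3. *For every integer $m\ge1$, a library with fewer than $2^\lambda$ clones and depth at most $d$ has a complete design whose number of tests is at most*

$$\lceil\lambda/m\rceil\big(m+\lceil\lg(m+1)\rceil+1\big)+3m(2d+1)+3d.\tag{2}$$

*Proof.* Increase $\lambda$ to $m\lceil\lambda/m\rceil$ and form the windows as above. A window is *principal* if its level is a multiple of $m$ less than $\lambda$. For a principal $W$ of level $i$, its *block* comprises the windows of levels $i,\dots,i+m-1$ inside $W$. Its *compartments* are the $2^m$ windows of level $i+m$ inside $W$. Let $P(W)$ be the set of clones whose homes are in the block, and let $Z(W)$ be their union. We use four kinds of local tests.

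(i) Put $\sigma=m+\lceil\lg(m+1)\rceil$. Label the compartments of $W$ with nonempty subsets of $\{1,\dots,\sigma\}$, none contained in another. Berger's code [2], which appends to each $m$-bit word its number of zeros in binary, supplies such labels. For each $u\le\sigma$, take the clones lying inside compartments whose labels contain $u$, with range $W$.

(ii) Take $(P(W),W)$. The local tests of kinds (i) and (ii) merge into $\sigma+1$ tests for each principal level. This is the first term of (2).

(iii) Take the coarse local tests of the windows in the block of $W$. Retain only the clones of $P(W)$, and intersect the ranges with $Z(W)$. Merging by levels leaves $3m$ local tests with ranges inside $Z(W)$.

These can be merged across blocks. Suppose $Z(W)$ meets $Z(W^*)$, where $W^*\ne W$ is principal and its level does not exceed that of $W$. Then $W^*$ strictly contains $W$, and some clone of $P(W^*)$ meets $W$ without lying inside it. That clone contains an endpoint of $W$. Distinct windows $W^*$ yield distinct clones, so there are at most $2d$ such windows. Greedy coloring in order of increasing level therefore divides the sets $Z(W)$ into $2d+1$ classes of disjoint sets. Thus kind (iii) requires $3m(2d+1)$ tests.

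(iv) Take the local tests of Lemma 2 for the clones of every home. These merge into $3d$ tests.

Now let the home $W^\circ$ of $I$ lie in the block of $W$. If $p\notin W$, consider the smallest principal window containing both $W$ and $p$. One of its compartments contains $W$ but not $p$. The label of that compartment has an element missing from the label of the compartment containing $p$, if there is one. So a test of kind (i) clears $I$ at $p$. Kind (ii) clears $I$ on $W\setminus Z(W)$. Kind (iii) clears it on $Z(W)\setminus K(W^\circ)$, because for $p\in W$ the coarse test used in Theorem 1 belongs to the block of $W$. Kind (iv) clears it on $K(W^\circ)$. $\square$

The next lemma rounds endpoints outward. Intervals through a common point are treated in batches taken from both ends, a device also used by Buchsbaum et al. [5] for storage allocation.

LEMMA 4. *Suppose a library with at most $n$ clones and depth at most $c$ is partitioned into groups, each having a common point, and that the unions of the groups form a family of depth at most $\mu$. Let $q$ and $H$ be positive integers. Then there is a family $\mathcal A$ of at most $2n$ closed intervals, and for each clone $I$ an interval $I^+\supseteq I$ which is the intersection of two members of $\mathcal A$, such that*

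$$\operatorname{depth}\{I^+\}\le(1+1/q)(c+H\mu),\qquad \operatorname{depth}\mathcal A\le3q(c/H+\mu).$$

*Proof.* Consider a group of $g$ clones with common point $x$. Sort its endpoints as

$$l_1\le\dots\le l_g\le x\le r_g\le\dots\le r_1.$$

Each clone is then $[l_a,r_b]$, and each index $a$, and each index $b$, is used once. Put

$$a'=\min(a,qb),\qquad b'=\min(b,qa),$$

so that $a'\le qb'$ and $b'\le qa'$. Round $a'$ and $b'$ down to members $\alpha$ and $\beta$ of $\{1,1+H,1+2H,\dots\}$, and set $I^+=[l_\alpha,r_\beta]$.

For each $\alpha$ which occurs in the group, place in $\mathcal A$ the union $A'_\alpha$ of the $I^+$ having that $\alpha$. Define $A''_\beta$ similarly and place it in $\mathcal A$. Then $I^+=A'_\alpha\cap A''_\beta$. All these intervals lie inside the union of the group.

Let $p$ lie in exactly $k\ge1$ clones of the group, and suppose by symmetry that $p\le x$. If $p\in I^+$, then $\alpha\le k$, so $a'<k+H$. Hence either $a<k+H$ or $b<(k+H)/q$, and at most $(1+1/q)(k+H)$ of the $I^+$ contain $p$.

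If $p\in A'_\alpha$, then $\alpha\le k$, which leaves at most $k/H+1$ values of $\alpha$. If $p\in A''_\beta$, then $p$ is in some $I^+$ having that $\beta$, and so $\beta\le b'\le qa'<q(k+H)$. This leaves at most $q(k/H+1)+1$ values of $\beta$. The two counts total at most $3q(k/H+1)$.

Summing over the at most $\mu$ groups whose unions contain $p$ gives both bounds. $\square$

We return to Theorem 2. Take $m=\lceil\tau^{-1/6}\rceil$ in (2), and recall that $s\tau\ge1$. Any family of at most $2n$ intervals with depth $O(s\tau^{1/3})$ then has a complete design with

$$\lg n+O\big(s\tau^{1/6}\lg(2/\tau)\big)\tag{3}$$

tests. If the minimum in (1) is $c$, this applies to the library itself and we are done.

Otherwise, we claim that Lemma 4 applies with $\mu\le3s\tau$. If the minimum is $\lg n$, use the groups $G(W)$ of Theorem 1, for which $\mu\le\lceil\lg(n+1)\rceil\le2\lg n$.

If the minimum is $\lg2\rho$, scale the lengths into $[1,\rho]$ and put $j=\lfloor\lg\rho\rfloor+1$. Define the *order* of an integer $x$ to be the largest $i\le j$ such that $2^i$ divides $x$. Assign each clone to an integer of largest order within it, and group the clones by these integers. A clone assigned to $x$, of order $i$, lies in $(x-2^i,x+2^i)$. For $i<j$ this holds because $x\pm2^i$ have larger order, and for $i=j$ because $2^j>\rho$. These intervals are disjoint for each fixed $i<j$, and they have depth two for $i=j$. Hence $\mu\le j+2\le3\lg2\rho$, as claimed.

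Apply Lemma 4 with $q=\lceil\tau^{-1/3}\rceil$ and $H=\lceil\tau^{-2/3}\rceil$. The $I^+$ have depth at most $c+O(s\tau^{1/3})$. By Lemma 1, the local tests $(\{I\},I^+)$ merge into that many tests, and they clear each $I$ throughout $I^+$.

The family $\mathcal A$ has depth $O(s\tau^{1/3})$, so it has a complete design of size (3). Replace each test of this design by the set of clones contained in at least one of its members. If $p\notin I^+$, some $A\in\mathcal A$ contains $I$ and misses $p$. The test clearing $A$ at $p$ has no member through $p$, so its replacement clears $I$ at $p$. Adding the two counts proves Theorem 2. $\square$

## 4. Lower bounds for $V_\epsilon$.

We first show that about $s$ tests can be necessary even with equal priors. The argument is a simple averaged counterpart of the bound of Griggs, Stahl, and Trotter [10] for unrelated chains of sets. We then show that unequal priors can force more.

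THEOREM 3. *If $0\le\epsilon<1/4$, then $V_\epsilon(n,c,\rho)\ge(1-8\epsilon)c+\lg(n/c)-3$.*

*Proof.* Consider a design for $\mathcal L_0$ with $\mathbb E(\tilde N)\le\epsilon$. On at least $M/2$ segments the mean of $\tilde N$ is at most $2\epsilon$. On each of these, $\tilde N$ vanishes on the core and on all but at most $8\epsilon c$ left cells.

For such a segment put $U=X(I_1)\cup\dots\cup X(I_c)$. If $\tilde N$ vanishes on the $k$th left cell, then $X(I_k)$ has an element outside $X(I_1)\cup\dots\cup X(I_{k-1})$. There are therefore at least $2^{c-1-8\epsilon c}$ sets $S$ with $X(I_1)\subseteq S\subseteq U$. No $S$ arises from two of these segments, since the first clone of one would then be unresolved on the core of the other. Thus $2^v\ge(M/2)\,2^{c-1-8\epsilon c}$, and $M\ge n/(2c)$. $\square$

THEOREM 4. *For every $\tau_0\in(0,1/2]$ there are $\epsilon_0>0$ and $s_0$ such that, whenever $\tau\ge\tau_0$, $s\ge s_0$, and $0\le\epsilon\le\epsilon_0$,*

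$$V_\epsilon(n,c,\rho)\ge\Big(1+\frac{\tau_0^2}{1800\lg(2/\tau_0)}\Big)s.$$

*Proof.* We nest staircases along a tree. A staircase of $h$ clones needs at least $h$ tests not used by its ancestors. If it uses more, it occupies a larger share of the subsets of tests. If it uses exactly $h$, those tests are barred from the subtrees of its siblings. We show that either choice has a cost.

The library depends on integers $M\ge1$, $B\ge2$, $h\ge1$, and $T>t\ge1$. The root of the tree, at level 0, carries no clones. It has $M$ children, which are unit segments making up the genome. Nodes at levels $1,\dots,T-t-1$ have one child. Nodes at levels $T-t,\dots,T-1$ have $B$ children and are called *branching*. The leaves are at level $T$.

A node other than the root is a segment, of length $\ell$ say, carrying a staircase of $h$ clones with $w=\ell/((2h+1)T)$. An open interval of length $w$ at the left end of its core is its *inner cell*. Unless the node is a leaf, the rest of the core, of length $(1-1/T)\ell$, is divided equally among its children.

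The library has depth $hT$ and at most $hTMB^t$ clones. Since $(1-1/T)^T\ge1/4$, its length ratio is at most $4B^t$. For the same reason, the segments of any one level occupy at least a quarter of the genome, and so do the cores of the leaves.

Fix a design with $v$ tests and $\mathbb E(\tilde N)\le\epsilon$. A node other than the root is *sound* if $\tilde N=0$ on each of its $2h+1$ cells. A leaf is *good* if $\tilde N=0$ on its core. Let $y$ be a uniformly random leaf, with path $z_0,z_1,\dots,z_T=y$ from the root. All cells are disjoint, and $\tilde N$ is constant on each cell and on the core of each leaf. Therefore

$$\mathbb P(y\text{ is not good})\le4\epsilon,\qquad \eta\stackrel{\rm def}=\sum_{i=1}^T\mathbb P(z_i\text{ is not sound})\le4(2h+1)T\epsilon.\tag{4}$$

Let $U(z)$ be the union of the $X(I)$ over the clones of $z$ and of its ancestors. This is the set of positive tests when $p$ is in the inner cell of $z$. If $z$ has parent $x$, put $\Delta(z)=U(z)\setminus U(x)$. A set $S\subseteq\Delta(z)$ *marks* $z$ if $X(I)\subseteq U(x)\cup S$ for some clone $I$ of $z$. In particular, $\Delta(z)$ marks $z$.

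LEMMA 5. *If $z$ is sound, then $|\Delta(z)|\ge h$ and at least $2^h-1$ sets mark $z$. If also $|\Delta(z)|=h$, every one-element subset of $\Delta(z)$ marks $z$.*

*Proof.* Let $I_1,\dots,I_h$ be the clones of $z$, and put $Y_k=X(I_k)\setminus U(x)$. Since $I_k$ is resolved on the $k$th left and right cells, there are tests

$$a_k\in Y_k\setminus\bigcup_{j<k}Y_j,\qquad b_k\in Y_k\setminus\bigcup_{j>k}Y_j.$$

The $a_k$ are distinct, and so are the $b_k$.

Each set $Y_k\cup D$, with $D\subseteq\{a_{k+1},\dots,a_h\}$, marks $z$. It contains $b_k$ and no $b_j$ with $j<k$, so it determines $k$. It then determines $D$, which is disjoint from $Y_k$. This gives $\sum_k2^{h-k}=2^h-1$ distinct sets.

If $|\Delta(z)|=h$, then $b_k=a_{\pi(k)}$ for a permutation $\pi$. Because $b_k\in Y_k$, we have $\pi(k)\le k$, so $\pi$ is the identity. Thus $a_k$ belongs to $Y_k$ alone, and $Y_k=\{a_k\}$ for every $k$. $\square$

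Call a branching node *tight* if each of its children $z$ is sound and has $|\Delta(z)|=h$.

LEMMA 6. *A path from the root to a leaf contains at most $v/(Bh)$ tight nodes.*

*Proof.* It suffices to show that the sets $\Delta(z)$, over all children $z$ of the tight nodes on the path, are disjoint. Let $z\ne z'$ be two such children, with $z'$ at least as deep as $z$, and let $x$ be the parent of $z$. Then $U(x)\subseteq U(z')$.

If $z$ is an ancestor of $z'$, the two sets are disjoint by definition. Otherwise the clones of $z$ are negative on the inner cell of $z'$. By Lemma 5, an element $a\in\Delta(z)\cap\Delta(z')$ would give a clone $I$ of $z$ with $X(I)\subseteq U(x)\cup\{a\}\subseteq U(z')$. This contradicts the soundness of $z'$. $\square$

For each node other than a leaf, choose a *favorite* child with $|\Delta|$ as large as possible. A subset of $\Delta(z)$ is *admissible* if it marks $z$ or if $z$ is a favorite. Let $\omega(z)\ge1$ be the number of admissible subsets.

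LEMMA 7. *Summing over the good leaves $y$, with paths $z_0,\dots,z_T=y$,*

$$\sum_y\ \prod_{i=1}^T\omega(z_i)\le2^v.\tag{5}$$

*Proof.* Choose a good leaf $y$ and admissible sets $S_i\subseteq\Delta(z_i)$, and put $S=\bigcup_iS_i$. We show that $S$ determines these choices.

Suppose $z_{i-1}$ is known. Look for a child of $z_{i-1}$ having a clone $I$ with $X(I)\subseteq U(z_{i-1})\cup S$. The right side lies in $U(y)$ and $y$ is good, so no child other than $z_i$ qualifies. If none qualifies, then $S_i$ does not mark $z_i$, and $z_i$ must be the favorite. In both cases $z_i$ is determined. Finally, the $\Delta(z_i)$ are disjoint, so $S_i=S\cap\Delta(z_i)$. $\square$

We now set

$$B=\Big\lceil\frac{12}{\tau_0}\Big\rceil,\quad h=\lceil\lg(2B^2)\rceil,\quad T=\Big\lfloor\frac ch\Big\rfloor,\quad t=\Big\lfloor\frac{\tau_0s}{2h}\Big\rfloor,\quad M=\Big\lfloor\frac n{cB^t}\Big\rfloor,\quad\gamma=\frac{\tau_0}{12Bh}.$$

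Each of $c$, $\lg n$, and $\lg2\rho$ is at least $\tau_0s$, while $c\le s$ and $B^t\le2^{\tau_0s/2}$. So, for $s$ large in terms of $\tau_0$,

$$T>t\ge\frac{\tau_0s}{3h},\qquad M\ge1,\qquad 4B^t\le\rho.$$

We thus have an $(n,c,\rho)$-library with $MB^t\ge n/(2c)$ leaves. We may assume $v\le2s$. By Lemma 6, each path then has at most $2s/(Bh)\le t/2$ tight nodes.

Put $f(z)=0$ if $z$ is not sound. Put $f(z)=h+1$ if $z$ is a sound favorite with $|\Delta(z)|>h$, and $f(z)=\lg(2^h-1)$ for the other sound nodes. By Lemma 5, $f(z)\le\lg\omega(z)$. The random variable $F=\sum_{i=1}^Tf(z_i)$ lies between 0 and $2s$.

The expected number of branching nodes on the random path having an unsound child is at most $B\eta$. On average, therefore, at least $t/2-B\eta$ branching nodes on the path have only sound children and are not tight. The favorite child of such a node has $f=h+1$, and the path enters it with conditional probability $1/B$. Since $h-2^{1-h}\le\lg(2^h-1)\le h$,

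$$\mathbb E(F)\ge(T-\eta)\lg(2^h-1)+\frac t{2B}-\eta\ \ge\ hT-2^{1-h}T+\frac t{2B}-(h+1)\eta.$$

Here $hT\ge c-h$, $\ 2^{1-h}T\le s/(B^2h)\le\gamma s$, and $t/(2B)\ge2\gamma s$. Also $\eta\le12\epsilon s$ by (4). Hence

$$\mathbb E(F)\ge c-h+\gamma s-12(h+1)\epsilon s.$$

Take $\epsilon_0=\gamma/(48h+80)$. By (4), at least half of the leaves are good, and $\mathbb E(F\mid y\text{ is good})\ge\mathbb E(F)-8\epsilon s$. The inequality of arithmetic and geometric means, applied to (5), now gives

$$v\ge\lg\frac n{4c}+c-h+\gamma s-(12h+20)\epsilon s\ \ge\ \Big(1+\frac{3\gamma}4\Big)s-\lg s-h-2.$$

For large $s$ this is at least $(1+\gamma/2)s$. Since $B\le12.5/\tau_0$ and $h\le6\lg(2/\tau_0)$, Theorem 4 follows. $\square$

The constant in Theorem 4 was chosen to cover all regimes at once. A particular tree does better.

COROLLARY 1. *Take $M=1$, $B=2$, $h=6$, and $T=t+1$ in the foregoing library, and let $n$ and $c$ be its size and depth. For large $t$, every design with $\mathbb E(\tilde N)=0$ has more than $1.03(c+\lg n)$ tests.*

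*Proof.* Every node other than the root is sound, and every leaf is good. The values of $\omega$ at the two children of a branching node sum to at least $126$, and to at least $189$ unless the node is tight. By induction from the leaves, the left side of (5) is at least the product of these sums along some path. Lemma 6 then gives $2^v\ge189^t(2/3)^{v/12}$, so $v\ge7.2107\,t$. On the other hand, $c+\lg n=7t+O(1)$. $\square$

The upper and lower bounds combine into our main result.

THEOREM 5. *Along any sequence of parameters with $n\to\infty$ and $\epsilon\to0$, the value $\epsilon=0$ being allowed,*

$$1-o(1)\le\frac{V_\epsilon(n,c,\rho)}{c+\lg n}\le3+o(1).$$

*The ratio tends to 1 if and only if $\min\{c,\lg n,\lg2\rho\}=o(c+\lg n)$.*

*Proof.* The inequalities follow from Theorems 3 and 1, because $\lg c=o(s)$. If $\tau\to0$, Theorem 2 gives convergence to 1. If not, some subsequence has $\tau\ge\tau_0>0$, and Theorem 4 keeps the ratio away from 1 along it. $\square$

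Table 1 lists the regimes.

TABLE 1. *Tests needed by the worst library, for $n\to\infty$ and $\epsilon\to0$.*

| Regime | $V_\epsilon(n,c,\rho)$ |
|---|---|
| $c=o(\lg n)$, any lengths | $(1+o(1))\lg n$ |
| $\lg n=o(c)$, any lengths | $(1+o(1))\,c$ |
| $c=\Theta(\lg n)$ and $\rho=n^{o(1)}$ | $(1+o(1))(c+\lg n)$ |
| $c=\Theta(\lg n)$ and $\rho\ge n^{\Omega(1)}$ | between $(1+\Omega(1))(c+\lg n)$ and $(3+o(1))(c+\lg n)$ |

## 5. Discussion.

For mapped clones, random incidence designs can pay the product of the depth and $\log n$, while the best designs pay their sum. When $c$ is of order $\log n$, Proposition 1 and Theorem 1 separate the two by a factor of order $\log n$. In [4] the priors enter the optimum incidence probabilities through their logarithms. The logarithm is also the relevant scale here, since the ratio of the priors affects the leading term only when $\lg\rho$ is at least a fixed fraction of $c+\lg n$.

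The example in [4] is a library of 33,000 clones with mean coverage 10, screened with 250 tests. If such a library were mapped, Theorem 1 would give a complete design with at most $3c+48$ tests. Our $c$ is the maximum coverage rather than the mean. A maximum of 30 gives 138 tests, and any maximum up to 67 gives fewer than 250. This comparison measures the value of a map, which [4] does not assume. It also presumes error-free tests and clones which are single intervals.

Less than a full map is needed. The expectations and covariances of a prior determine which pairs of objects can be positive together. Suppose these pairs form an interval graph with no clique larger than $c$. An interval representation can then be computed [3], and the positives almost surely have a common point in it. Theorem 1 therefore gives $\mathbb E(\tilde N)=0$, whatever the higher moments may be. This addresses, for one class of priors, the goal proposed at the end of [4].

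Some questions remain. In the last row of Table 1 the leading constant is undetermined, and Theorems 2 and 4 bound its excess over 1 by different powers of $\tau$. Our lower bounds concern unresolved negatives, and they do not restrict decoders which exclude a clone by reasoning from the map. For laboratory use, the most valuable extension would be to maps in which some overlaps are wrong.
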